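# The tradeoff between inference and approximation in cost effective active search

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost effective active search, a policy must find $T$ positives among $n$ points with correlated labels while labeling as few points as possible. Jiang, Moseley and Garnett proved that a policy making $o(n^{n^{0.16}})$ calls to the posterior has approximation ratio $\Omega(n^{0.16})$. We determine the best ratio at every scale of inference, from polynomial to exponential. With $Q$ calls it is $\sqrt{n/\log Q}$, up to a factor smaller than the square root of its own logarithm. The lower bound holds even when calls are exact and may condition on arbitrarily many hypothetical labels. In particular, a constant ratio requires $e^{\Omega(n)}$ calls. For every target outside a narrow window, we find the best ratio up to a constant factor. We also give a polynomial-time policy with ratio $O(\sqrt{n/\log n})$.

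## 1 Introduction

Active search models tasks such as drug screening, where valuable items are rare and each test is expensive. A probabilistic model links the labels, so a test can both find a positive and indicate where to look next. In *cost effective active search* (CEAS), the search continues until $T$ positives have been found, and we minimize the expected number of labels requested.

Jiang et al. [2019] proved that, for $\epsilon=0.16$, every policy of complexity $o(n^{n^\epsilon})$ has approximation ratio $\Omega(n^\epsilon)$. Their proof counts *inference calls*, that is, evaluations of a posterior marginal. It allows each call to condition on at most $n^{3\epsilon}$ labels. This leaves open the correct ratio, how it improves with more inference, and whether larger conditioning sets help.

In this paper we address all three questions. Let $\theta=n/\ln Q$. We show that, up to constants, the best ratio with $Q$ unrestricted calls lies between $\sqrt{\theta\ln\ln\theta/\ln\theta}$ and $\sqrt\theta$. The table gives some consequences.

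| Inference calls | Previous lower bound | Best ratio (this paper) |
|---|---|---|
| $n^d$, fixed $d\ge2$ | $\Omega(n^{0.16})$ | $\Omega(\sqrt{n\log\log n}/\log n)$ and $O(\sqrt{n/\log n})$ |
| $\exp(n^{0.16})$ | $\Omega(n^{0.16})$ | $n^{0.42-o(1)}$ |
| $\exp(n^\gamma)$, $0.16<\gamma<1$ | none | $n^{(1-\gamma)/2-o(1)}$ |
| any $e^{o(n)}$ | none | unbounded |

## 2 Related work

Garnett et al. [2012] formulated budgeted active search in Bayesian terms. Jiang et al. [2017] ruled out efficient constant-factor approximation for it, and Nguyen and Garnett [2023] extended this to concave utilities. These hardness proofs, and the CEAS bound of Jiang et al. [2019], use a secret set of points whose labels locate a treasure of positives. Golovin and Krause [2011] used a related treasure hunt. We keep this idea, but construct both the secret and the treasure differently.

CEAS is also studied as $k$-of-$n$ certification. Ghuge et al. [2026] approximate the best *nonadaptive* policy under arbitrary priors, and the best adaptive policy under structured priors. For adaptive policies under arbitrary priors they cite the $n^{0.16}$ bound, and we know of no stronger published one. Navidi et al. [2020] obtain logarithmic ratios when the prior is an explicit list of scenarios. For $T=1$, greedy search is a 4-approximation [Feige et al., 2004, Kaplan et al., 2005].

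Our proofs use several known tools:

- sample average approximation [Kleywegt et al., 2002];
- min-wise hashing [Broder, 1997], and composing a hash with a random function [Levin, 1987];
- size-biasing of random trees [Kahane and Peyrière, 1976, Lyons et al., 1995];
- $\varepsilon$-nets [Haussler and Welzl, 1987];
- one-sided comparison of transcript probabilities [Patarin, 2008].

## 3 Bayesian optimal policy

An instance consists of a prior $P$ on labelings $y\in\{0,1\}^n$ and a target $1\le T\le n$. We identify a partial labeling $\mathcal D$ with the subcube of labelings that extend it. A policy has two operations.

- A *query* reveals the true label of one point and costs 1.
- An *inference call* returns $P(y_x=1\mid\mathcal D)$ exactly, for any point $x$ and any $\mathcal D$ with $P(\mathcal D)>0$. The labels in $\mathcal D$ may be hypothetical.

The search ends when $T$ positives have been found or the pool is exhausted. The Bayesian optimal policy knows $P$ and minimizes the expected cost. It can be taken to be deterministic, and its expected cost satisfies $T\le\mathrm{OPT}\le n$.

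Other policies know $n$ and $T$ but access $P$ only through calls. They may be randomized and may do arbitrary measurable computation. Define

$$\alpha(n,T,Q)=\inf_{\mathcal A}\ \sup_P\ \frac{\mathbb E[\mathrm{cost}_{\mathcal A}]}{\mathrm{OPT}},\qquad \alpha(n,Q)=\max_T\alpha(n,T,Q),$$

where $\mathcal A$ ranges over policies making at most $Q$ calls in each run.

### 3.1 Hardness of cost effective active search

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $n^2\le Q\le e^{n/16}$ and $\theta=n/\ln Q$,*

$$c\sqrt{\frac{\theta\ln\ln\theta}{\ln\theta}}\ \le\ \alpha(n,Q)\ \le\ C\sqrt\theta .$$

*Moreover, a polynomial-time policy making at most $n^2$ calls has ratio $O(\sqrt{n/\log n})$.*

This determines how far the earlier theorem can be pushed in its original form.

**Corollary 1.** *For $\epsilon>0$, the statement "every policy making $o(n^{n^\epsilon})$ inference calls has ratio $\Omega(n^\epsilon)$" holds if and only if $\epsilon<1/3$.*

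*Proof.* For $\epsilon<1/3$, taking $Q=n^{n^\epsilon}$ gives ratio at least $n^{(1-\epsilon)/2-o(1)}\ge n^\epsilon$ for large $n$. Taking $Q=n^{n^{1/3}-1}$ gives a policy with ratio $O(n^{1/3}/\sqrt{\log n})$, which refutes the statement for every $\epsilon\ge1/3$. ∎

Away from the hardest targets, the bounds match up to constants.

**Theorem 2.** *Fix $0<\epsilon<1/2$. Let $Q=n^d$, where $d\ge2$ may grow with $n$. If $T\le n^{-\epsilon}\sqrt{nd}$ or $T\ge n^{\epsilon}\sqrt{nd}$, then*

$$\alpha(n,T,Q)=\Theta_\epsilon\Big(1+\min\Big\{\frac Td,\frac nT\Big\}\Big).$$

In particular, for $T\le n^{1/2-\epsilon}$, no polynomial-time policy improves on the worst-case ratio of greedy search by more than a constant factor.

Our hard instances have two blocks of points. The first $\ell$ positives of the first block, read in a secret order, determine a key. The key selects a decision tree that quickly finds positives in the second block. Without the key, that block gives no useful guidance.

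The main obstacle is the strength of the calls. A policy could condition on a complete labeling and change a few labels to see which ones matter. We prevent this by drawing the first block from a code. A policy could also combine exact answers to expose very small correlations. We prevent this by perturbing the prior at many scales, so that exact calls can be simulated by noisy ones.

The upper bounds are proved in Section 4 and the lower bounds in the appendix.

## 4 Approximation of the Bayesian optimal policy

### 4.1 Finding a few positives at a time

Fix an integer $1\le\ell\le n$. A *round* starts from the current data $\mathcal D$ and seeks $j$ further positives, where $j$ is the smaller of $\ell$ and the remaining target. Let $S=\lfloor(en/\ell)^\ell\rfloor$.

If $\ell=1$, the round queries a most probable unlabeled point until it finds a positive. If $\ell>1$, it draws $4n^3S$ independent labelings from $P(\cdot\mid\mathcal D)$, using at most $n$ calls for each. It then runs the deterministic policy for finding $j$ positives that has the least average cost on this sample.

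**Lemma 1.** *Each round has expected cost at most $4\,\mathrm{OPT}$, whatever policy preceded it. The expectation includes the randomness of $\mathcal D$.*

*Proof.* Let $\mathrm{OPT}_j(\mathcal D)$ be the optimal cost of the round under $P(\cdot\mid\mathcal D)$. One way to complete the round is to run the original optimal policy from its beginning, reading known labels for free. It either exhausts the pool or finds $T$ positives, at least $j$ of which are new. Averaging over $\mathcal D$ gives $\mathbb E\,\mathrm{OPT}_j(\mathcal D)\le\mathrm{OPT}$. It remains to compare the round with $\mathrm{OPT}_j(\mathcal D)$.

For $\ell=1$ we repeat the argument of Feige et al. [2004]. If no positive remains, all policies pay the same. Let $r_i$ be the probability that a positive remains and the first $i-1$ greedy queries fail, and let $p_i=r_i-r_{i+1}$. Let $\tau$ be the cost of the optimal round when a positive remains, and $0$ otherwise. By the greedy choice, each point is positive on at most $p_i$ of the mass $r_i$. Hence $\Pr(\tau>r_i/(2p_i))\ge r_i/2$ whenever $r_i>0$. The decreasing rearrangement of $\tau$ therefore exceeds $r_i/(2p_i)$ on $(r_{i+1}/2,r_i/2)$. Integrating gives $\mathbb E\tau\ge\frac14\sum_ir_i$, and $\sum_i r_i$ is the corresponding greedy cost.

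For $\ell>1$, a deterministic policy assigns a point to each label string of length less than $n$ with fewer than $j$ ones. There are at most $\sum_{i=1}^{\ell}\binom ni\le S$ such strings, and so at most $n^S$ policies. Costs lie in $[0,n]$. By Hoeffding's lemma, the expected largest difference between a sample average and its mean is at most

$$n\sqrt{\frac{\ln(2n^S)}{8n^3S}}\le\frac12 .$$

The round thus has expected cost at most $\mathrm{OPT}_j(\mathcal D)+1\le2\,\mathrm{OPT}_j(\mathcal D)$. ∎

Rounds alone give ratio $4\lceil T/\ell\rceil$. For large targets we precede them with another stage.

### 4.2 Exploitation and random exploration

Fix an integer $\rho\ge2$. While the remaining target exceeds $\rho\ell$ and unlabeled points remain, proceed as follows.

- If some unlabeled point has posterior probability at least $1/\rho$, query it (*exploit*).
- Otherwise, query a uniformly random unlabeled point (*explore*).

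**Lemma 2.** *This stage has expected cost at most $\big(\rho+1+\frac{n}{\rho\ell\log_2\rho}\big)\mathrm{OPT}$.*

*Proof.* Each exploit step succeeds with conditional probability at least $1/\rho$, and at most $T$ succeed. Their expected number is therefore at most $\rho T\le\rho\,\mathrm{OPT}$.

Let $\Phi$ be the event that $y$ has at least $T$ positives. Explore steps taken outside $\Phi$ contribute at most $n\Pr(\Phi^c)\le\mathrm{OPT}$.

Let $Z$ be the string of labels that the optimal policy would observe on $y$, and let $A(Z)$ be the set of positives it would find. The possible strings are prefix-free, so the entropy in bits satisfies $H(Z)\le\mathrm{OPT}$.

Consider a history $\mathcal D$ at which we explore, and an unlabeled point $x$. The information $I(Z;y_x\mid\mathcal D)$ is the average over $Z$ of the divergence of the law of $y_x$ given $(Z,\mathcal D)$ from its law given $\mathcal D$. If $x\in A(Z)$, then $y_x=1$ surely, and this divergence is at least $\log_2\rho$. Thus

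$$I(Z;y_x\mid\mathcal D)\ge\Pr(x\in A(Z)\mid\mathcal D)\log_2\rho .$$

On $\Phi$, more than $\rho\ell$ points of $A(Z)$ are unlabeled. Averaging over the uniform choice of $x$, the step gives at least $\frac{\rho\ell}{n}\Pr(\Phi\mid\mathcal D)\log_2\rho$ bits about $Z$. The chain rule now yields

$$\frac{\rho\ell\log_2\rho}{n}\ \mathbb E\big[\mathbf 1_\Phi\cdot\#\{\text{explore steps}\}\big]\le H(Z)\le\mathrm{OPT}.\qquad∎$$

### 4.3 Approximation guarantees

After this stage, at most $\rho$ rounds are needed. The combined policy has ratio at most

$$5\rho+1+\frac{n}{\rho\ell\log_2\rho}.\tag{1}$$

For $\ell=1$ it runs in polynomial time and makes at most $n^2$ calls. In general it makes at most $5n^5(en/\ell)^\ell$ calls.

*Proof of the upper bound in Theorem 1.* Take $\rho=\lceil\sqrt\theta\rceil$. If $Q\le n^{20}$, take $\ell=1$. Then $\theta=\Theta(n/\log n)$, and (1) is $O(\sqrt\theta)$.

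Otherwise take $\ell=\lfloor\ln Q/(20\ln\theta)\rfloor\ge1$. Since $\ell\ln(en/\ell)$ increases on $[1,n]$ and $\theta\ge16$,

$$\ell\ln\frac{en}{\ell}\le\frac{\ln Q}{20\ln\theta}\,\ln(20e\,\theta\ln\theta)\le\frac{\ln Q}{4}.$$

Also $5n^5\le Q^{1/2}$, so the policy makes at most $Q$ calls. Finally, $\ell\log_2\rho\ge(\ln Q)/80$, so (1) is $O(\sqrt\theta)$. ∎

*Proof of the upper bound in Theorem 2.* Every policy has ratio at most $n/T$. Rounds alone give ratio $O(1+T/d)$ within $n^d$ calls: use $\ell=1$ if $d\le20$, and $\ell=\min\{T,\lfloor d/4\rfloor\}$ otherwise. ∎

## 5 Conclusion

We have shown that $Q$ inference calls buy an approximation ratio of about $\sqrt{n/\log Q}$, and that exact calls on arbitrary hypothetical data buy no more. Two questions remain open. At the hardest targets, our bounds differ by a factor of order $\sqrt{\ln\theta/\ln\ln\theta}$. Also, while the lower bounds apply to running time, for $\ell>1$ we bound only the number of calls our policy makes. We do not know whether the same tradeoff can be attained in running time.

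## Appendix: Hardness of cost effective active search

Both lower bounds follow from one proposition.

**Proposition 1.** *Suppose $Q\ge1$ and the positive integers $R,\lambda,t,\ell,b$ satisfy*

$$\ell\le t\le T,\qquad 2\le b\le R/100,\qquad \max\{1600,\,40\log_bR\}\le\lambda\le R,$$
$$n\ge2R\lambda t+T,\qquad (nQ)^{200}\le\lambda^\ell .$$

*Then*

$$\alpha(n,T,Q)\ge\frac{Rt}{200\,(R\ell+bt+T)} .$$

*This holds even for priors under which there are always at least $T$ positives.*

Sections A.1 to A.3 prove the proposition. We may assume $Q$ is an integer. Write $V=nQ$. The hypotheses imply $V^{200}\le R^t$, $t\ge200$ and $n\ge10^9$.

### A.1 The instances

Let $k=\lambda t$ and $m=Rk$. The pool contains a *key block* and a *treasure block*, each of $m$ points. Of the other points, $T-t$ are always positive and the rest are always negative. A policy must therefore find $t$ positives inside the blocks. We write a labeling as $(u,z)$ and identify each block's labeling with its set of positives.

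Let $U$ be the uniform distribution on $k$-subsets of $[m]$. Given at most $2Rt$ labels, of which at most $2t$ are positive, another point is positive under $U$ with probability in

$$\Big[\frac{k-2t}{m},\ \frac{k}{m-2Rt}\Big]\subseteq\Big[\frac{0.99}{R},\ \frac{1.01}{R}\Big].\tag{2}$$

Call a partial labeling of a block *small* if it has at most $Rt$ labels and at most $t$ positives. By (2), every small $\mathcal D$ satisfies

$$U(\mathcal D)\ge(0.99/R)^t(1-1.01/R)^{Rt}\ge R^{-2t}.\tag{3}$$

**The key block.** Its labeling is a uniformly random word of the following code.

**Lemma 3.** *There is a family $\mathcal C$ of $R^{4t}$ distinct $k$-subsets of $[m]$, with pairwise intersections at most $k/\sqrt\lambda$, whose uniform distribution $\mu$ satisfies $\mu(\mathcal D)\ge U(\mathcal D)/2$ for every small $\mathcal D$.*

*Proof.* Draw the sets independently from $U$, and let $a=\lceil\sqrt\lambda\,t\rceil\ge40t$. Two given sets share at least $a$ points with probability at most

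$$\binom kaR^{-a}\le(e\sqrt\lambda/R)^a\le R^{-a/4}\le R^{-10t}.$$

There are fewer than $R^{8t}$ pairs. By (3) and the Chernoff bound, the inequality for a given small $\mathcal D$ fails with probability at most $\exp(-R^{2t}/8)$. There are at most $3^n$ choices of $\mathcal D$, and $R^{2t}\ge n^{400}$. The total failure probability is less than 1. ∎

**The treasure block.** Its distribution depends on a key $\kappa\in[K]$, where $K=n^4$.

**Lemma 4.** *There are distributions $\nu_1,\dots,\nu_K$ on $k$-subsets of $[m]$ such that:*

1. *for each $\kappa$, some policy finds $t$ positives under $\nu_\kappa$ within $bt$ queries;*
2. *the average $\bar\nu=\frac1K\sum_\kappa\nu_\kappa$ satisfies $\bar\nu(\mathcal D)\ge U(\mathcal D)/4$ for every small $\mathcal D$.*

*Proof.* Take a complete $b$-ary tree of depth $t$. Working down from the root, give each internal node a uniformly random list of $b$ distinct points not used by its ancestors. Moving to the $i$th child prescribes that the $i$th point is positive and the other $b-1$ are negative. Let $E_v$ be the labels prescribed on the path to node $v$.

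The tree defines a distribution $\nu$: choose a uniform leaf $w$ and draw $z\sim U(\cdot\mid E_w)$. Following the tree finds $t$ positives within $bt$ queries.

By symmetry, if $w$ is a leaf below $v$, then

$$\mathbb E\big[U(\cdot\mid E_w)\ \big|\ \text{the lists at the strict ancestors of }v\big]=U(\cdot\mid E_v).\tag{4}$$

In particular $\mathbb E\nu=U$.

Fix a small $\mathcal D$ and put $L=\nu(\mathcal D)/U(\mathcal D)$. We claim that $\mathbb E\min\{L,R^3\}\ge1/2$. Draw the tree, $w$ and $z$ jointly. Bayes' rule gives

$$\mathbb E\big[L\,\mathbf 1\{L\le R^3\}\big]=\Pr(L\le R^3\mid z\in\mathcal D).\tag{5}$$

Call the path to $w$, together with its lists, the *spine*. Condition on any $z\in\mathcal D$. By symmetry, the positives prescribed along the spine form a uniformly random sequence of $t$ distinct points of $z$. Let $J_j$ count those among the first $j$ that are labeled in $\mathcal D$. Each is labeled with conditional probability at most $t/(k-t)\le2/\lambda$, so $\exp(J_j-4j/\lambda)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-2}$,

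$$J_j\le2+4j/\lambda\quad\text{for all }j.\tag{6}$$

Let $v$ be a node at depth $j$ whose parent is on the spine. Its last prescribed positive is either the $j$th spine positive or a negative of $z$. Hence at most $J_j$ of the positives of $E_v$ are labeled positive in $\mathcal D$. Expand

$$r(v):=\frac{U(\mathcal D\mid E_v)}{U(\mathcal D)}=\frac{U(E_v\mid\mathcal D)}{U(E_v)}$$

one label at a time, using (2). A negative contributes a factor at most $(1-1.01/R)^{-1}$. A positive contributes at most $1.03R$ if $\mathcal D$ labels it positive, and at most $1.03$ otherwise. Since $b\le R/100$, we get $r(v)\le1.05^jR^{J_j}$.

Now group the leaves by the node at which they leave the spine, with $w$ in a group of its own. There are at most $b$ groups at each depth. The labeling $z$ depends on the tree only through the spine, so (4) applies to each group. When (6) holds, $R^{4/\lambda}\le b^{0.1}$ gives

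$$\mathbb E[L\mid\text{spine},z]\le\sum_{j=1}^t b\cdot b^{-j}\,1.05^jR^{J_j}\le bR^2\sum_{j\ge1}(1.05\,b^{-0.9})^j\le2bR^2\le\frac{R^3}{50}.$$

By Markov's inequality, (5) is at least $1-e^{-2}-1/50>1/2$. This proves the claim.

Finally, take $K$ independent trees. By the Chernoff bound, the average of $\min\{L,R^3\}$ falls below $1/4$ with probability at most $\exp(-K/(16R^3))\le e^{-2n}$. A union bound over the at most $3^n$ choices of $\mathcal D$ completes the proof. ∎

**The secret.** Fix $\mathcal C$ and $\nu_1,\dots,\nu_K$; the policy may know them. For $F:\mathcal C\to[K]$, define

$$P_F(u,z)=\mu(u)\,\nu_{F(u)}(z),\qquad P_0=\mu\times\bar\nu .$$

The support $\Omega$ of $P_0$ contains the support of every $P_F$. Every labeling in $\Omega$ has at least $T$ positives.

Order the key block uniformly at random, and let $h(u)$ be the set of the first $\ell$ positives of $u$. Let $f$ be an independent uniformly random function from $\ell$-sets to $[K]$. We call $F=f\circ h$ the *planted* function.

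**Lemma 5.** *Suppose a randomized procedure adaptively looks up at most $V^{25}$ values of $F$ and outputs a number in $[-1,1]$. Its expected outputs for planted $F$ and for uniformly random $F$ differ by at most $V^{-50}$.*

*Proof.* If $u\ne u'$ and $h(u)=h(u')$, then the first $\ell$ points of $u\cup u'$ all lie in $u\cap u'$. By Lemma 3 this has probability at most $\lambda^{-\ell/2}\le V^{-100}$.

Answer each new lookup with a fresh uniform key, independently of $h$. This simulates uniformly random $F$. It also simulates planted $F$ until two looked-up words have the same hash. The words looked up in this simulation are independent of $h$, so such a collision has probability at most $\frac12V^{50}V^{-100}$. ∎

### A.2 From exact calls to noisy calls

Let $q=2Q$. For a measure $W$ and a function $\phi$ on $\Omega$, write $W(\phi)=\sum_yW(y)\phi(y)$. We first choose weights that no combination of few subcubes can avoid.

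**Lemma 6.** *There is a distribution $\omega$ with support $\Omega$ such that every real linear combination $\phi$ of at most $q$ subcube indicators satisfies*

$$P_0(|\phi|)\le qn^4\max_{y\in\Omega}\omega(y)|\phi(y)| .$$

*Proof.* Let $\mathcal F$ consist of the sets $\{y\in\Omega:\phi(y)\ge1\}$ for all such $\phi$. There are at most $3^{nq}$ choices of subcubes. For each choice, the sets are cut out by halfspaces in $\mathbb R^q$, so Sauer's lemma bounds their number by $(2^n+1)^{q+1}$. Thus $|\mathcal F|\le3^{3nq}<e^{4nq}$.

For $j=0,\dots,n$, a sample of $4nq2^j$ labelings from $P_0$ misses a given set of mass at least $2^{-j}$ with probability at most $e^{-4nq}$. So some multiset $X_j$ of this size meets every such set in $\mathcal F$. Let $\omega$ be the average of the uniform distributions on $X_0,\dots,X_n$ and $\Omega$.

Put $\beta=8nq(n+2)$. Every nonempty $E\in\mathcal F$ contains a labeling $y$ with $\omega(y)\ge P_0(E)/\beta$. Indeed, if $P_0(E)\ge2^{-n}$, use $X_j$ for the least $j$ with $2^{-j}\le P_0(E)$. Otherwise use the uniform distribution on $\Omega$.

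Let $a=\max_y\omega(y)|\phi(y)|$, which we may assume is positive. Applying the previous paragraph to $\pm\phi/s$ gives $P_0(|\phi|\ge s)\le2a\beta/s$ for all $s>0$. Also $|\phi|\le a\beta2^n$ on $\Omega$. Hence

$$P_0(|\phi|)\le a\beta+\int_{a\beta}^{a\beta2^n}\frac{2a\beta}{s}\,ds=a\beta(1+2n\ln2)\le qn^4a.\qquad∎$$

**The final prior.** Let $F$ be planted, and let $(g_y)_{y\in\Omega}$ be independent standard Gaussians. Set

$$W(y)=P_F(y)+\frac{\omega(y)}{n}\Big(1+\frac{g_y}{n}\Big).$$

Let $G$ be the event that $|g_y|<n$ for all $y$. Then $\Pr(G^c)\le2^{n+1}e^{-n^2/2}$. On $G$, the hard prior is $P=W/W(\Omega)$. It has support $\Omega$ and satisfies

$$P\ge(1-2/n)\,P_F.\tag{7}$$

Fix a policy $\mathcal A$ making at most $Q$ calls. In **Experiment I**, we draw the true labeling from $P_F$ and answer each call by the appropriate ratio of two subcube masses under $W$. On $G$ these are exactly the answers for $P$. Outside $G$, if the run becomes undefined or would exceed $Q$ calls, it queries the remaining points in a fixed order.

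Define a *noisy call* as follows. It takes a function $\phi$ with $P_0(|\phi|)\le1$ and returns $P_F(\phi)+\sigma\xi$, where $\sigma=1/(qn^6)$ and $\xi$ is a fresh standard Gaussian.

**Lemma 7.** *Experiment I can be simulated exactly by a policy that makes at most $q$ noisy calls and no inference calls.*

*Proof.* We must supply at most $q$ subcube masses. Orthonormalize their indicators as they arrive, using the inner product $\langle\psi,\psi'\rangle=\sum_y\omega(y)^2\psi(y)\psi'(y)$. If a new indicator lies in the span of the earlier ones, its mass is already determined. Otherwise it suffices to supply $W(\psi)$ for the new unit vector $\psi$. We have

$$W(\psi)=P_F(\psi)+\frac{\omega(\psi)}{n}+\frac{\xi}{n^2},\qquad \xi=\sum_y\omega(y)\psi(y)g_y .$$

Condition on $F$, the true labeling and the policy's coins, all of which are independent of $g$. Each $\xi$ is the projection of $g$ on a unit vector that is determined by the earlier projections and orthogonal to their directions. It is therefore a standard Gaussian independent of the past.

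By Lemma 6, $P_0(|\psi|)\le qn^4$. So one noisy call on $\phi=\psi/(qn^4)$ supplies $W(\psi)$ with the correct conditional law. ∎

### A.3 Comparing the costs

**Upper bound for the optimal policy.** Consider a policy that knows the order and $f$. It collects the $T-t$ certain positives and reads the key block in order until it has seen $\ell$ positives. It then computes the key and follows the corresponding tree. If this fails, it queries the remaining points.

In a random order, the $\ell$th positive has expected position $\ell(m+1)/(k+1)\le R\ell$. By (7), passing from $P_F$ to $P$ adds at most $2$ to the expected cost. Averaging over the instance,

$$\mathbb E[\mathbf 1_G\,\mathrm{OPT}]\le(T-t)+R\ell+bt+2\le R\ell+bt+T.\tag{8}$$

**Lower bound for a policy with few calls.** We view Experiment I through Lemma 7 and replace its noisy calls with lookups of $F$. For a call $\phi$ and a word $u\in\mathcal C$, define

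$$a_u(\kappa)=\mu(u)\,\mathbb E_{z\sim\nu_\kappa}\phi(u,z),\qquad \bar a_u=\frac1K\sum_\kappa a_u(\kappa),\qquad w_u=\mu(u)\,\mathbb E_{z\sim\bar\nu}|\phi(u,z)| .$$

Then $P_F(\phi)=\sum_ua_u(F(u))$ and $\sum_uw_u\le1$. Since $\nu_\kappa\le K\bar\nu$, we also have $|a_u(\kappa)-\bar a_u|\le2Kw_u$.

A *simulator* keeps a set $\Lambda$ of words, initially empty. On a call $\phi$, it adds to $\Lambda$ every $u$ with $w_u>V^{-24}$ and looks up $F(u)$. It then returns

$$\sum_{u\in\Lambda}a_u(F(u))+\sum_{u\notin\Lambda}\bar a_u+\sigma\xi .$$

**Experiment II** uses the simulator with planted $F$. **Experiment III** uses it with uniformly random $F$. In both, the true labeling $(u^*,z^*)$ is drawn from $P_F$. This takes one private lookup of $F(u^*)$, which does not add $u^*$ to $\Lambda$. A whole run, even with two extra lookups, uses at most $qV^{24}+3\le V^{25}$ lookups.

*Step 1: Experiments I and II are close.* Fix the index of a call. The simulator's error in the mean is

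$$\Delta=\sum_{u\notin\Lambda}\big(a_u(F(u))-\bar a_u\big),$$

with $\Delta=0$ if the call is not made. In Experiment III, given the past, the values of $F$ outside $\Lambda\cup\{u^*\}$ are independent and uniform. Every cross term of $\Delta^2$ involves at least one such value and so has mean zero. Thus

$$\mathbb E_{\rm III}\,\Delta^2\le4K^2\,\mathbb E\sum_{u\notin\Lambda}w_u^2\le4K^2V^{-24}.$$

To transfer this bound to Experiment II, choose each $u\notin\Lambda$ with probability $w_u$ and set $Y=(a_u(F(u))-\bar a_u)/(2Kw_u)$. With the remaining probability set $Y=0$. Make a second independent choice to obtain $Y'$. Then $YY'\in[-1,1]$ takes two extra lookups, and $\mathbb E\Delta^2=4K^2\,\mathbb E[YY']$ in both experiments. Lemma 5 gives

$$\mathbb E_{\rm II}\,\Delta^2\le4K^2(V^{-24}+V^{-50})\le8K^2V^{-24}.$$

Couple Experiments I and II with the same $F$, labeling and coins. While the runs agree, their next answers are Gaussians of variance $\sigma^2$ whose means differ by $\Delta$. These can be coupled to disagree with probability at most $|\Delta|/\sigma$. The runs therefore differ with probability at most

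$$\frac{q\sqrt8\,KV^{-12}}{\sigma}=8\sqrt2\,Q^2n^{10}V^{-12}\le\frac1V .\tag{9}$$

*Step 2: The search is slow in Experiment III.* Let $N=\lfloor Rt/4\rfloor$. We show that the cost exceeds $N$ with probability at least $1/32$.

Generate $F$ by drawing a uniformly random function $F'$ and replacing its value at $u^*$ with a fresh uniform key. Then $(u^*,z^*)$ has law $\mu\times\bar\nu$ and is independent of $F'$. Running the simulator with $F'$ in place of $F$ gives the same run as long as $u^*\notin\Lambda$.

Fix $F'$, the Gaussians $\xi$ and the policy's coins. The run with $F'$ is now a deterministic decision tree on the two blocks. Cut it off once it has made $N$ queries in the blocks or found $t$ positives there. Call a leaf *slow* if it has fewer than $t$ such positives. Under $U\times U$, (2) bounds the expected number of positives by $1.01N/R\le t/2$. The slow leaves therefore have total $U\times U$ mass at least $1/2$.

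A slow leaf specifies small partial labelings $\mathcal D_1,\mathcal D_2$ of the two blocks, as well as the current set $\Lambda$. By (3),

$$\mu(\Lambda)\le V^{25}R^{-4t}\le R^{-3t}\le U(\mathcal D_1)/4 .$$

By Lemmas 3 and 4, the probability of reaching this leaf with $u^*\notin\Lambda$ is at least

$$\big(\mu(\mathcal D_1)-\mu(\Lambda)\big)\,\bar\nu(\mathcal D_2)\ge\tfrac1{16}\,U(\mathcal D_1)\,U(\mathcal D_2).$$

On this event Experiment III reaches the same leaf and needs another query. Summing over slow leaves gives $\Pr_{\rm III}(\mathrm{cost}>N)\ge1/32$.

*Step 3: Conclusion.* Lemma 5 and (9) show that in Experiment I,

$$\Pr(G\text{ and }\mathrm{cost}>N)\ge\frac1{32}-V^{-50}-\frac1V-\Pr(G^c)\ge\frac1{40}.$$

A cost exceeding $N$ is at least $Rt/4$. By (7), when both the labels and the answers come from $P$,

$$\mathbb E[\mathbf 1_G\,\mathrm{cost}_{\mathcal A}]\ge\Big(1-\frac2n\Big)\frac{Rt}{160}\ge\frac{Rt}{200}.$$

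Comparing with (8), some prior $P$ in the family gives $\mathcal A$ the claimed ratio. This proves Proposition 1. ∎

### A.4 Setting the parameters

Since $\alpha\ge1$, we may assume that $\theta$ exceeds a large absolute constant in Theorem 1, and that $n$ exceeds a constant depending on $\epsilon$ in Theorem 2.

*Proof of the lower bound in Theorem 1.* Take

$$b=2,\quad\lambda=\lceil60\ln\theta\rceil,\quad\ell=\Big\lceil\frac{400\ln Q}{\ln\lambda}\Big\rceil,\quad R=\Big\lfloor\sqrt{\frac{n}{3\lambda\ell}}\Big\rfloor,\quad t=T=R\ell .$$

Since $\lambda\le Q$, we have $\ell=\Theta(\ln Q/\ln\lambda)$, and hence $R=\Theta(\sqrt{\theta\ln\ln\theta/\ln\theta})$. For large $\theta$ this gives $1600\le\lambda\le R\le\theta$ and $\lambda\ge40\log_2R$. Also $2R\lambda t+T\le3\lambda R^2\ell\le n$ and $\lambda^\ell\ge Q^{400}\ge(nQ)^{200}$. Proposition 1 gives ratio at least $R/800$. ∎

*Proof of the lower bound in Theorem 2.* First suppose $T\le n^{-\epsilon}\sqrt{nd}$. Take

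$$b=2,\quad\lambda=\lceil n^{\epsilon/2}\rceil,\quad\ell=\lceil800d/\epsilon\rceil,\quad R=\max\{\lambda,\lceil T/\ell\rceil\},\quad t=T .$$

If $T<\ell$, the claim is trivial. Otherwise $d\le T$, so $T\le n^{1-2\epsilon}$. Then $R\lambda t\le\lambda^2T+2\lambda T^2/d=O(n^{1-\epsilon})$ and $\lambda^\ell\ge Q^{400}$, so all hypotheses hold for large $n$. Since $T\le R\ell$, Proposition 1 gives ratio at least $T/(800\ell)=\Omega_\epsilon(T/d)$.

Now suppose $T\ge n^\epsilon\sqrt{nd}$, which implies $d\le n^{1-2\epsilon}$. If $T>n/2$, the claim is trivial. Otherwise take

$$b=\lceil n^{\epsilon/2}\rceil,\quad\lambda=\lceil1600/\epsilon\rceil,\quad\ell=\lceil400\ln Q\rceil,\quad R=\Big\lfloor\sqrt{\frac{n}{4\lambda\ell}}\Big\rfloor,\quad t=R\ell .$$

For large $n$, $R=\Omega_\epsilon(n^\epsilon/\sqrt{\log n})$ exceeds both $100b$ and $\lambda$, and $bt=O(n^{\epsilon/2}\sqrt{nd\log n})$ is at most $T$. Moreover $40\log_bR\le80/\epsilon\le\lambda$, $2R\lambda t\le n/2$ and $\lambda^\ell\ge Q^{400}$. Proposition 1 gives ratio at least $Rt/(600T)=\Omega_\epsilon(n/T)$. ∎
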